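# GAUGE SYMMETRY CHANGES THE STATISTICAL RATE OF WEIGHT RECOVERY FOR LORA AND ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-$r$ LoRA update $W=BA$ in dimension $d$ can be estimated from $n$ noisy examples with mean squared error $\Theta(rd/n)$. We ask how well the weights $B$ and $A$ can be recovered when the learner may resolve their gauge symmetry in any way it likes. For bounded weights, we show that the optimal error is
$$\Theta\Big(\sqrt{\frac{rd}{n}}+\frac{rd}{n}\log\frac{en}{d}\Big).$$
Thus no choice of gauge and no algorithm attains the parametric rate. The lower bound holds on average over targets, allows randomized and discontinuous learners, and assumes only a bound on Fisher information. It also applies to the distance between two accurate training runs that share their random seed. We determine the rate for every adapter width: one spare rank removes the square root, two restore the $1/n$ decay, and order $r$ spare ranks are needed to remove the logarithm. For merging, the gap is polynomial. Two runs of width $r$ need $\Omega(rd)$ examples to be linearly connected, whereas $O(d)$ suffice at width $2r$. For $h$ attention heads, the lower bound on the error is multiplied by $h$, even after optimal head matching. The proofs rest on a Poincaré inequality for matrix-valued functions in which pure rotations carry no energy.

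## 1 INTRODUCTION

LoRA stores an update as a product $W=BA$ (Hu et al., 2022), and an attention head stores two such products. Replacing $(B,A)$ by $(Bg,g^{-1}A)$ changes the weights and preserves the model. Data therefore cannot select one factorization, and the training procedure has to do it. The selection matters whenever weights from different runs are compared or averaged.

Anonymous (2027) asked what this symmetry costs. That paper works on the compact quotient
$$X_r=\{UV^\top: U,V\in V_r(\mathbb R^d)\},$$
where $V_r(\mathbb R^d)$ is the space of orthonormal $r$-frames. It proves that $\Omega(rd)$ deterministic continuous rules are needed to recover every target from its population distribution. It leaves stochastic and finite-sample recovery open. It does not say whether an arbitrary algorithm, run on a random target, pays anything for the symmetry.

For the quotient point there is no such cost: projecting an empirical covariance onto $X_r$ gives the usual error $rd/n$. We show that there is a cost for the weights, and we determine it up to constants.

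**How the symmetry controls the rate.** Choosing balanced factors of $UV^\top$ means choosing an orthogonal matrix $Q(U,V)$ and setting $B=UQ^\top$, $A=QV^\top$. Negating one column of both $U$ and $V$ preserves the target, so it must negate that column of $Q$. Hence $Q$ cannot be continuous. A learner with $n$ examples can follow $Q$ only down to an angular resolution of about $\sqrt{d/n}$, and its error measures how rough $Q$ is at that scale.

Two kinds of roughness are forced. First, $\det Q$ changes sign across a wall, and targets near the wall contribute the square root. Second, $Q$ is rough at *every* scale. A smooth function has increments with second moment of order $\theta^2$ and fourth moment of order $\theta^4$ at scale $\theta$. We prove that for $Q$ the fourth moment is at least of order $r\theta^2$. The curvature of the orthogonal group converts this into a fixed cost per dyadic scale, and these costs add up to the logarithm.

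### 1.1 Main results and contributions

Our first contribution is a sharp energy inequality for sign-equivariant matrix fields (Theorem 4.1). Our second is its use, together with the Cramér–Rao inequality, to bound every learner.

**LoRA.** Let the learner output factors of inner width $R\ge r$. In Gaussian regression with $n\ge d\ge 2r+2$, Theorem 5.3 gives the following optimal rates.

| Quantity recovered | Mean squared error, up to constants |
|---|---|
| the update $W$ (classical) | $\frac{rd}{n}$ |
| weights, $R=r$ | $\frac{rd}{n}\log\frac{en}{d}+\sqrt{\frac{rd}{n}}$ |
| weights, $R=r+1$ | $\frac{rd}{n}\log\frac{en}{d}$ |
| weights, $R\ge r+2$ | $\frac{rd}{n}\log\big(e\min\{\frac nd,\frac{R}{R-r}\}\big)$ |

The lower bounds hold in every observation model with Fisher information at most $n$. The upper bounds are attained by aligning the estimated factors with one fixed Gaussian matrix.

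**Merging.** At width $r$, two runs with the same seed and fresh data need about $r(d-r)/2$ examples or more before the segment between their weights is accurate with probability $3/4$ (Theorem 5.5). For $d=4096$, $r=64$ and factors of norm at most one, this is more than $127{,}000$ examples. Only $O(d)$ are needed to make each run accurate, and at width $2r$ that many also connect the runs.

**Multi-head attention.** With $h$ heads, the error is at least a constant times $h$ times the LoRA rate, even if the heads are relabelled in the most favorable way (Theorem 6.2).

## 2 RELATED WORK AND COMPARISONS

**Recovery modulo symmetry.** The closest work is Anonymous (2027), from which we take the question and the target spaces. Dym et al. (2024) show that continuous canonicalization is impossible for several groups, including orthogonal groups. Both works obstruct continuity, and neither gives an error rate. The rate $rd/n$ for the product is classical (Candès & Plan, 2011); see Arunan J (2026) for LoRA. Cramér–Rao bounds on quotient manifolds (Boumal, 2013) measure error after the symmetry has been removed, so they do not see the terms found here.

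**Replicability and mode connectivity.** Comparing two runs with a shared seed follows Impagliazzo et al. (2022). Hopkins et al. (2024) relate exact replicability to isoperimetry. Hopkins et al. (2025) observe that approximate replicability comes for free when the solution is unique. We find its price when the solution is unique only up to gauge. Linear connectivity between runs with a common initialization was studied empirically by Frankle et al. (2020).

**Analytic precedents.** For $r=R=1$, the square root is the noise sensitivity of balanced Boolean functions (Borell, 1985). The extra logarithm at $R=r+1$ is a vortex energy, as in Bethuel et al. (1994). Monaco et al. (2018) prove a related Sobolev obstruction for Bloch frames. These phenomena come from defects of codimension one or two. The new analytic point is a logarithm proportional to $r$ at coarse scales, which persists at widths where such defects can be avoided.

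We compare scales by rotating Gaussian vectors, as Kindler & O'Donnell (2012) do. Our smoothing step is in the spirit of the commutator estimate of Constantin et al. (1994). The upper bound combines Procrustes alignment to a reference (Charisopoulos et al., 2021) with an oversampled Gaussian sketch (Halko et al., 2011).

## 3 LEARNING AND ANALYTIC PRELIMINARIES

We write $\|\cdot\|$ for the Frobenius norm and $\|H\|_4^4=\|H^\top H\|^2$. The polar factor of a matrix of full column rank is $\operatorname{pol}(H)=H(H^\top H)^{-1/2}$. The map $\operatorname{clip}$ replaces each singular value $\sigma$ by $\min(\sigma,1)$. It is the projection onto a convex set, so it is $1$-Lipschitz. For a matrix-valued function, $\|\nabla f\|^2$ is summed over entries. Positive constants $c,C$ are absolute unless they carry a subscript. Throughout, $d\ge2r+2$.

**Definition 3.1.** A *learner* on a target space $(X,d_X)$ draws a seed independently of the target $w$, observes data with law $P_w$, and outputs a measurable function of both. The laws may depend on the seed. It has *information at most $n$* if, for every seed,
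$$\int\big(\sqrt{dP_w}-\sqrt{dP_{w'}}\big)^2\le\frac n4\,d_X(w,w')^2\qquad\text{for all }w,w'.$$
*Two runs* share the seed and use independent data.

This is a bound of $n$ on Fisher information, stated without smoothness assumptions. Randomness that the runs do not share can be included in the data at no cost. We give $X_r$ the Frobenius metric. Its *uniform measure* is the law of $UV^\top$ for independent uniform frames.

**Example 3.2.** In the *regression model*, the data are $n$ independent pairs $(x,Wx+\xi)$ with $x,\xi$ independent standard Gaussians in $\mathbb R^d$. For one pair, the integral above is $2-2\mathbb E e^{-\|(W-W')x\|^2/8}\le\|W-W'\|^2/4$. It is subadditive over independent pairs. Hence every algorithm that uses these data has information at most $n$.

**Lemma 3.3** (Cramér–Rao)**.** *Fix the seed of a learner on $X_r$ with information at most $n$. If $t$ is a bounded real statistic, then $W\mapsto\mathbb E_Wt$ is Lipschitz, with pointwise Lipschitz constant at most $\sqrt{n\operatorname{Var}_Wt}$ at $W$.*

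We will work in Gaussian space. Let $Z,Y\in\mathbb R^{m\times r}$ be independent standard Gaussian matrices, and let $\nabla_i$ be the gradient in column $i$. For $f$ in the Gaussian Sobolev space $H^1$, the Hermite expansion gives the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and two further facts.

**(G1)** If $f$ is odd in each of $j$ columns, then $\mathbb E\|\nabla f\|^2\ge j\,\mathbb E\|f\|^2$. Indeed, each Hermite term of $f$ has degree at least $j$.

**(G2)** If $Z'$ has columns $Z_i\cos\theta_i+Y_i\sin\theta_i$ with $0\le\theta_i\le\pi/2$, then $\mathbb E\|f(Z')-f(Z)\|^2\le\sum_i\theta_i^2\,\mathbb E\|\nabla_if\|^2$. Indeed, $2(1-\prod_i\cos^{k_i}\theta_i)\le\sum_ik_i\theta_i^2$.

**Lemma 3.4.** *Let $m=2d$, and let $U,V$ be the polar factors of the upper and lower halves of $Z$. They are independent uniform frames. Every Lipschitz function $f(U,V)$ belongs to $H^1$ as a function of $Z$, and*
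$$\mathbb E\|\nabla_Zf\|^2\le\frac{1}{d-r-1}\,\mathbb E\|\nabla_{U,V}f\|^2 .$$

## 4 ENERGY OF SIGN-EQUIVARIANT FRAMES

Fix $R\ge r$, and put $p=R-r$ and $q=\max(p-1,0)/R$. Define
$$\varphi(\delta)=\delta\log\Big(1+\frac1{\delta+q}\Big)+\mathbf 1_{\{p=0\}}\sqrt{\frac\delta r}.$$
The first term equals $\int_q^{q+1}\frac{\delta}{\delta+u}\,du$, so $\varphi$ is increasing and concave with $\varphi(0)=0$. The three weight rates in Section 1.1 are all of order $r\varphi(d/n)$.

Call $M:\mathbb R^{m\times r}\to\mathbb R^{R\times r}$ *sign-equivariant* if $M(ZD)=M(Z)D$ almost everywhere, for every diagonal sign matrix $D$.

**Theorem 4.1** (Energy bound)**.** *For every $m$, every sign-equivariant $M\in H^1$ and every $0<\delta\le1$,*
$$\mathbb E\operatorname{dist}\big(M,V_r(\mathbb R^R)\big)^2+\delta\,\mathbb E\|\nabla M\|^2\ \ge\ c\,r\,\varphi(\delta).$$

The main ingredient is the following inequality, in which $a$ runs over the entries of $Z$.

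**Lemma 4.2** (Poincaré inequality modulo rotations)**.** *Let $N$ be smooth and sign-equivariant, with bounded gradient and $\|N\|_{\rm op}\le1$. Then*
$$\mathbb E\sum_a\big\|\partial_aN+N(\partial_aN)^\top N\big\|^2\ \ge\ \tfrac14\,\mathbb E\|N\|^2 .$$

When $R=r$, the integrand on the left vanishes on any region where $N$ is orthogonal, however fast $N$ rotates there. The lemma thus forces $N$ to leave the orthogonal group, by an amount proportional to $r$.

We apply it to smoothings of a measurable sign-equivariant map $Q$ with values in $V_r(\mathbb R^R)$. For a set $J$ of columns, let $Z^{\theta}$ be obtained by replacing $Z_i$ with $Z_i\cos\theta+Y_i\sin\theta$ for $i\in J$. Put
$$S_J(\theta)=\mathbb E\|Q(Z^{\theta})-Q(Z)\|^2,\qquad T_J(\theta)=\mathbb E\|Q(Z^{\theta})-Q(Z)\|_4^4 .$$
We omit $J$ when it contains all columns.

**Lemma 4.3.** *Let $0<\theta\le1$.*

(i) *For every $J$, $\ \dfrac{S_J(\theta)}{\theta^2}\ge\dfrac{S_J(2\theta)}{(2\theta)^2}+\dfrac{T_J(\theta)}{8\theta^2}$.*

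(ii) *$T(\theta)\ge\dfrac{\theta^2\,(r-S(\theta))}{128}-\dfrac p{16}$.*

(iii) *If $p\le1$ and $J$ is a single column, then $T_J(\theta)\ge c\,\theta^{p+1}$.*

Part (i) accumulates fourth moments across scales. Part (ii) supplies them at coarse scales, and part (iii) at fine scales. All proofs are in Appendix A.

## 5 THE LORA WEIGHT SPACE AND OPTIMAL RATES

Fix $K\ge1$. A LoRA learner of width $R$ outputs $B\in\mathbb R^{d\times R}$ and $A\in\mathbb R^{R\times d}$ with operator norms at most $K$. We require neither balanced factors nor $BA\in X_r$.

**Definition 5.1.** If two runs on the target $W$ return $(B,A)$ and $(B',A')$, the *risk* is
$$\operatorname{Risk}(W)=\mathbb E\big[\|BA-W\|^2+\|B-B'\|^2+\|A-A'\|^2\big].$$

The risk prescribes no gauge. It asks only that the learner be accurate and settle on some factorization.

For the upper bound, let the seed be a standard Gaussian matrix $\Theta\in\mathbb R^{R\times d}$. For $W=UV^\top$, define the *Procrustes gauge*
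$$B_\Theta(W)=U\operatorname{pol}(\Theta U)^\top,\qquad A_\Theta(W)=B_\Theta(W)^\top W .$$
These factors do not depend on the choice of $U$. They have operator norm one and product $W$.

**Proposition 5.2.** *For all $W,W'\in X_r$,*
$$\mathbb E_\Theta\big[\|B_\Theta(W)-B_\Theta(W')\|^2+\|A_\Theta(W)-A_\Theta(W')\|^2\big]\le C\,r\,\varphi\big(\|W-W'\|^2/r\big).$$

**Theorem 5.3** (Optimal rate for LoRA)**.** *Let $R\ge r$ and $n\ge d\ge2r+2$.*

(i) *Every learner with information at most $n$ satisfies, for uniform $W\in X_r$,*
$$\mathbb E\operatorname{Risk}(W)\ge c_K\,r\,\varphi(d/n).$$

(ii) *In the regression model with $n$ examples, there is a learner with $K=1$ such that $\operatorname{Risk}(W)\le C\,r\,\varphi(d/n)$ for every $W\in X_r$.*

The usual way to make factors identifiable is to impose a constraint, such as a triangular form or a sign convention. The theorem covers all such constraints at once.

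**Corollary 5.4.** *Let $W\mapsto(B_W,A_W)$ be any measurable choice of factorizations with operator norms at most $K$. Under the hypotheses of Theorem 5.3, every estimator with information at most $n$ satisfies*
$$\mathbb E\big[\|\hat B-B_W\|^2+\|\hat A-A_W\|^2\big]\ge c_K\,r\,\varphi(d/n)$$
*for uniform $W$. In the regression model, some choice and some estimator attain this order.*

Mean squared error can be driven by rare events, so we also give a separation at constant probability. Let $(B_t,A_t)$ be the segment from $(B,A)$ to $(B',A')$. Call the runs *linearly connected* if $\|B_tA_t-W\|_{\rm op}\le1/2$ for all $t\in[0,1]$.

**Theorem 5.5** (Sample complexity of merging)**.**

(i) *Let $R=r$. If a learner has information at most $n$, and its two runs on a uniform target are linearly connected with probability at least $3/4$, then*
$$\sqrt n\ \ge\ \sqrt{r(d-r-1)/2}-2K^2 .$$

(ii) *In the regression model, probability $3/4$ is attainable on every target with $n=O(rd\log(er))$ if $R=r$, and with $n=O(d)$ if $R=2r$.*

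## 6 THE MHA WEIGHT SPACE AND LOWER BOUNDS

A layer of multi-head attention (MHA) is an unordered collection $w$ of $h$ pairs $(W_i^{QK},W_i^{VO})\in X_r\times X_r$. The squared distance $d_X(w,w')^2$ is the sum of squared Frobenius distances under the best matching of heads. A learner outputs $h$ heads. Each consists of two factor pairs of width $R$ with operator norms at most $K$.

**Definition 6.1.** Label the heads of each of two runs by the heads of the target. Add the squared errors of all products in both runs to the squared distances between equally labelled weights. The *MHA loss* is the minimum of this sum over both labellings, and $\operatorname{Risk}(w)$ is its expectation.

**Theorem 6.2** (MHA recovery bound)**.** *Let $n\ge d\ge2r+2$, $h\le d/2$ and $r\le R\le3r$.*

(i) *If the $2h$ target products are independent and uniform, every learner with information at most $n$ satisfies $\mathbb E\operatorname{Risk}(w)\ge c_K\,hr\,\varphi(d/n)$.*

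(ii) *Applying the Procrustes gauge to any estimator $\hat w$ of the layer gives*
$$\operatorname{Risk}(w)\le C\,hr\,\varphi\Big(\frac{\mathbb E\,d_X(\hat w,w)^2}{hr}\Big).$$

The bounds match whenever the layer itself can be estimated with error $O(hrd/n)$.

**Remark 6.3.** Consider softmax attention with Gaussian prompts of fixed length and Gaussian output noise. The layer output is Lipschitz in $w$ in mean square, so the information is at most a constant times the number of examples. The constant depends on the architecture and prompt length. Part (i) then shows that at $R=r$ the risk cannot decay faster than the inverse square root of the sample size.

## 7 CONCLUSION

Gauge symmetry has a statistical cost that no algorithm avoids. For LoRA regression we have determined it at every width and every sample size $n\ge d$. The cost falls on the weights, and overparameterization reduces it at a known rate.

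Several questions remain. Our constants depend on the weight bound $K$ and are not optimized. Theorem 5.5 leaves a factor $\log r$ open at width $r$. For softmax attention we prove a lower bound, but we do not construct an estimator of the layer that would make it tight. Finally, our loss forgives the order of the heads, whose recovery may carry a further cost.

## A PROOFS

We use two standard facts about a standard Gaussian matrix $H\in\mathbb R^{k\times l}$.

- If $k\ge l+2$, then $\mathbb E(H^\top H)^{-1}=I/(k-l-1)$. This is the inverse Wishart mean.
- If $k=l$, then $\Pr(\sigma_{\min}(H)\le u)\le C\sqrt l\,u$ (Sankar et al., 2006).

### A.1 The preliminary lemmas

**Proof of Lemma 3.3.** Put $\mu=\mathbb E_Wt$. Factor $dP_{W'}-dP_W$ as a difference of squares and apply Cauchy–Schwarz. This gives
$$|\mathbb E_{W'}t-\mu|\le\frac{\sqrt n}2\,\|W-W'\|\Big(\sqrt{\mathbb E_W(t-\mu)^2}+\sqrt{\mathbb E_{W'}(t-\mu)^2}\Big).$$
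The bracket is bounded. As $W'\to W$ the laws converge in total variation, so the bracket tends to $2\sqrt{\operatorname{Var}_Wt}$. □

**Proof of Lemma 3.4.** Write the upper half of $Z$ as $H=U\Sigma$ with $\Sigma=(H^\top H)^{1/2}$. By left invariance, $U$ is uniform and independent of $\Sigma$. Differentiating gives
$$(I-UU^\top)\,dU=(I-UU^\top)\,dH\,\Sigma^{-1},\qquad \Omega\Sigma+\Sigma\Omega=U^\top dH-dH^\top U,$$
where $\Omega=U^\top dU$. Write $\nabla_Uf=\xi+U\Lambda$ with $U^\top\xi=0$ and $\Lambda$ skew. In an eigenbasis of $\Sigma$, with eigenvalues $s_i$,
$$\|\nabla_Hf\|^2=\|\xi\Sigma^{-1}\|^2+\sum_{i,j}\frac{4\Lambda_{ij}^2}{(s_i+s_j)^2}\le\|(\nabla_Uf)\Sigma^{-1}\|^2,$$
because $4/(s_i+s_j)^2\le(s_i^{-2}+s_j^{-2})/2$. Now average using $\mathbb E\Sigma^{-2}=I/(d-r-1)$, and treat the lower half in the same way.

The function is bounded and locally Lipschitz outside the rank-deficient locus, which almost every coordinate line misses. Its gradient is square integrable, so it lies in $H^1$. □

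### A.2 The energy bound

**Proof of Lemma 4.2.** Define
$$F=(I+NN^\top)^{-1}\big[\,I-NN^\top,\ 2N\,\big],\qquad F_\perp=(I+N^\top N)^{-1}\big[-2N^\top,\ I-N^\top N\,\big].$$
These have $R$ and $r$ rows, respectively. Direct multiplication shows that their rows together form an orthonormal basis of $\mathbb R^{R+r}$.

Let $\Phi$ be the wedge product of the rows of $F$. Its coordinates $\Phi_L$ are the maximal minors of $F$, indexed by sets $L$ of columns. Negating column $i$ of $Z$ negates column $R+i$ of $F$ and fixes the others. Hence $\Phi_L$ is odd in every column $i$ with $R+i\in L$, and (G1) gives
$$\mathbb E\|\nabla\Phi\|^2\ge\mathbb E\sum_{i=1}^r\ \sum_{L\ni R+i}\Phi_L^2 .$$
If $f$ is column $R+i$ of $F$, the Cauchy–Binet formula shows that the inner sum is $1-\det(I-ff^\top)=\|f\|^2$. Therefore
$$\mathbb E\|\nabla\Phi\|^2\ge\mathbb E\|2(I+NN^\top)^{-1}N\|^2\ge\mathbb E\|N\|^2. \tag{1}$$

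When we differentiate a wedge of orthonormal vectors, only the components orthogonal to their span contribute. Thus $\|\partial_a\Phi\|=\|(\partial_aF)F_\perp^\top\|$. The derivative of the prefactor in $F$ drops out because $FF_\perp^\top=0$. What remains is
$$\begin{aligned}(\partial_aF)F_\perp^\top&=2(I+NN^\top)^{-1}\big(\partial_a(NN^\top)N+\partial_aN\,(I-N^\top N)\big)(I+N^\top N)^{-1}\\&=2(I+NN^\top)^{-1}\big(\partial_aN+N(\partial_aN)^\top N\big)(I+N^\top N)^{-1}.\end{aligned}$$
Both inverse factors are contractions, so the lemma follows from (1). □

**Proof of Lemma 4.3.**

**Part (i).** Put $Q_0=Q(Z)$ and $\Delta_\pm=Q(Z^{\pm\theta})-Q_0$. The pair $(Z^{-\theta},Z^{\theta})$ has the law of $(Z,Z^{2\theta})$. The parallelogram identity therefore gives
$$4S_J(\theta)-S_J(2\theta)=\mathbb E\|\Delta_++\Delta_-\|^2 .$$
Since $Q$ has orthonormal columns, the symmetric part of $Q_0^\top\Delta_\pm$ is $-\frac12\Delta_\pm^\top\Delta_\pm$. Hence
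$$\|\Delta_++\Delta_-\|^2\ge\tfrac14\|\Delta_+^\top\Delta_++\Delta_-^\top\Delta_-\|^2\ge\tfrac14\big(\|\Delta_+\|_4^4+\|\Delta_-\|_4^4\big).$$
The last step holds because positive semidefinite matrices have nonnegative inner product. Take expectations and divide by $4\theta^2$.

**Part (ii).** Write $Q=Q(Z^\theta)$ and $N(Z)=\mathbb E_YQ$. Then $N$ satisfies the hypotheses of Lemma 4.2, and differentiating the Gaussian density gives $\partial_aN=\cot\theta\;\mathbb E_Y[Y_aQ]$. Since $\mathbb EY_a=0$,
$$\partial_aN+N(\partial_aN)^\top N=\cot\theta\;\mathbb E_Y\big[Y_a\,(Q+NQ^\top N-2N)\big].$$
The variables $Y_a$ are orthonormal. Bessel's inequality and Lemma 4.2 give
$$\tfrac14\tan^2\theta\;\mathbb E\|N\|^2\le\mathbb E\|Q+NQ^\top N-2N\|^2. \tag{2}$$
Using $Q^\top Q=I$, we have
$$Q+NQ^\top N-2N=(Q-N)Q^\top(Q-N)-(I-QQ^\top)N .$$
The first term has norm at most $\|Q-N\|_4^2$ by Hölder's inequality. The second has squared norm at most $p$, since $I-QQ^\top$ is a projection of rank $p$.

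Next, $N-Q(Z)=\mathbb E_Y[Q-Q(Z)]$. Jensen's inequality and the triangle inequality give $\mathbb E\|Q-N\|_4^4\le16\,T(\theta)$. The conditional mean minimizes squared error, so
$$\mathbb E\|N\|^2=r-\mathbb E\|Q-N\|^2\ge r-S(\theta).$$
Substituting in (2) and using $\tan\theta\ge\theta$ gives $\theta^2(r-S(\theta))/4\le32\,T(\theta)+2p$.

**Part (iii).** Let $J=\{i\}$. For $u\in S^2$, let $Q_u$ be the value of $Q$ when column $i$ is replaced by $u_1G_1+u_2G_2+u_3G_3$, with independent standard Gaussian vectors $G_k$. For each $u$, almost surely $Q_{-u}$ is $Q_u$ with column $i$ negated.

We claim that there is a fixed family of $O(\theta^{-p-1})$ pairs $(u,v)$, each at spherical distance at most $\theta$, such that almost surely one of them satisfies $\|Q_u-Q_v\|_{\rm op}\ge1$. We use the fact that a convex combination of frames at pairwise operator distance less than one has rank $r$.

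If $p=0$, subdivide a half great circle and take consecutive points. The determinants at its ends have opposite signs, which proves the claim.

If $p=1$, take the edges of an antipodally symmetric triangulation of $S^2$ with $O(\theta^{-2})$ edges, all of length at most $\theta$. Suppose every edge had a jump less than one. Linear interpolation would give a continuous field of rank-$r$ matrices on $S^2$ with column $i$ odd and all other columns even. This embeds $\gamma\oplus\mathbb R^{r-1}$ in the trivial bundle $\mathbb R^{r+1}$ over $\mathbb{RP}^2$, where $\gamma$ is the tautological line bundle. The complement would be a line bundle with total Stiefel–Whitney class $(1+\alpha)^{-1}=1+\alpha+\alpha^2$, where $\alpha=w_1(\gamma)$. This is impossible because $\alpha^2\ne0$.

Join each pair in the family by two steps of length exactly $\theta$. Almost surely some step has a jump of operator norm at least $1/2$. The values at the ends of each step have the law of $(Q(Z),Q(Z^\theta))$. By the union bound, this pair has such a jump with probability at least $c\,\theta^{p+1}$. □

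**Proof of Theorem 4.1.** Let $\mathcal E$ be the left side. Choose a measurable nearest frame $Q(Z)$ to $M(Z)$ on the set where the first row of $Z$ is positive. Extend it by sign-equivariance.

**Step 1: The linear bound.** Each entry of $M$ is odd in one column, so (G1) gives $\mathbb E\|\nabla M\|^2\ge\mathbb E\|M\|^2$. Also $r\le2\|M\|^2+2\|Q-M\|^2$. Hence $b:=\mathcal E/(r\delta)\ge1/2$.

**Step 2: Coarse scales.** Put $\theta_k=2^k\sqrt\delta$. By (G2),
$$S(\theta_0)\le6\,\mathbb E\|Q-M\|^2+3\delta\,\mathbb E\|\nabla M\|^2\le6\mathcal E.$$
Iterating Lemma 4.3(i) shows that $S(\theta_k)\le6br\theta_k^2$ whenever $\theta_k\le1$, and that
$$\sum_{k:\,\theta_k\le1}\frac{T(\theta_k)}{8\theta_k^2}\le6br. \tag{3}$$
Suppose $32p/r\le\theta_k^2\le1/(12b)$. Then $S(\theta_k)\le r/2$, and Lemma 4.3(ii) gives $T(\theta_k)\ge r\theta_k^2/512$. The number of such $k\ge0$ is at least
$$\log_4\frac1{12b\,(\delta+32p/r)}-1,$$
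and by (3) it is at most $Cb$. Since $b\ge1/2$, the terms $\log b$ and the constants can be absorbed into $Cb$. We obtain
$$\mathcal E\ge c\,r\delta\log\Big(1+\frac1{\delta+p/r}\Big). \tag{4}$$

If $2\le p\le r$, then $q\ge p/(4r)$ and (4) proves the theorem. If $p>r$, then $q\ge1/4$ and Step 1 suffices. If $p\le1$ and $r\delta\ge1$, then $p/r\le\delta$ and $\sqrt{r\delta}\le r\delta$, so (4) and Step 1 suffice.

**Step 3: Fine scales.** It remains to treat $p\le1$ and $t:=\sqrt{r\delta}<1$. Applying (G2) one column at a time gives
$$\sum_{i=1}^rS_{\{i\}}(t)\le6r\,\mathbb E\|Q-M\|^2+3t^2\,\mathbb E\|\nabla M\|^2\le6r\mathcal E .$$
So some single column $J$ has $S_J(t)\le6\mathcal E$.

If $p=0$, parts (i) and (iii) of Lemma 4.3 give $S_J(t)\ge ct$. Thus $\mathcal E\ge c\sqrt{r\delta}$, and (4) supplies the logarithmic term.

If $p=1$, iterate part (i) over the scales $2^kt\le1$ and use part (iii) at each one. This gives $\mathcal E\ge c\,r\delta\log\frac1{r\delta}$. Also, (4) gives $\mathcal E\ge c\,r\delta\log(1+r/2)$. Averaging these two bounds yields $\mathcal E\ge c\,r\delta\log(1+1/\delta)$. □

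### A.3 LoRA

**Proof of Proposition 5.2.** Assume $W\ne W'$ and put $\delta=\|W-W'\|^2/(4r)\le1$.

**Step 1: Reduction to polar factors.** Choose frames $U,U'$ of principal vectors for the two column spaces, with principal angles $\theta_i$. Then
$$\sum_i\sin^2\theta_i=\|(I-UU^\top)W'\|^2\le4r\delta,$$
so $\|U-U'\|^2\le\sum_i\theta_i^2\le10r\delta$. The matrices $H=\Theta U$ and $H'=\Theta U'$ are standard Gaussian and are correlated as in (G2). Writing $B,A,B',A'$ for the Procrustes factors, we have
$$\|B-B'\|\le\|U-U'\|+\|\operatorname{pol}H-\operatorname{pol}H'\|,\qquad\|A-A'\|\le\|B-B'\|+\|W-W'\|. \tag{5}$$
Since $\varphi(\delta)\ge c\delta$, it suffices to prove $D:=\mathbb E\|\operatorname{pol}H-\operatorname{pol}H'\|^2\le Cr\varphi(\delta)$.

**Step 2: Truncation.** Let $\sigma_1\le\dots\le\sigma_r$ be the singular values of $H$. For $s>0$ put
$$f(H)=\operatorname{clip}(H/s),\qquad\tau_k=\mathbb E\sum_{j>k}\max(\sigma_j,s)^{-2}.$$
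Then $\mathbb E\|f-\operatorname{pol}H\|^2\le\mathbb E\,\#\{j:\sigma_j\le s\}\le s^2\tau_0$.

Put $g(\sigma)=\min(1,\sigma/s)$. Almost everywhere, the derivative of $f$ is diagonal in an orthonormal basis (Candès et al., 2013). Its eigenvalues are
$$g'(\sigma_j),\qquad\frac{g(\sigma_j)\pm g(\sigma_i)}{\sigma_j\pm\sigma_i}\ \ (i<j),\qquad\frac{g(\sigma_j)}{\sigma_j}\ \ (p\text{ times}).$$
Each is at most $2/\max(\sigma_j,s)$ in absolute value, and there are $2j-1+p$ of them with larger index $j$. All columns contribute equally to $\mathbb E\|\nabla f\|^2$. So (G2) gives
$$D\le Cs^2\tau_0+C\delta\Big(p\tau_0+\sum_{k=0}^{r-1}\tau_k\Big). \tag{6}$$

**Step 3: Bounds on $\tau_k$.** Let $H_k$ be $H$ with $k$ columns deleted. By interlacing, its $j$th smallest singular value is at most $\sigma_{j+k}$. We obtain four estimates.

(a) If $p+k\ge2$, then $\tau_k\le\mathbb E\operatorname{tr}(H_k^\top H_k)^{-1}\le r/(p+k-1)$.

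(b) If $p+k=1$ and $s\le1$, then $\tau_k\le2\,\mathbb E\operatorname{tr}(H_k^\top H_k+s^2I)^{-1}\le Cr\log(e/s)$. Indeed, each diagonal entry of the inverse is at most $1/(s^2+\chi)$. Here $\chi$ is the squared distance from one column to the span of the others, which is chi-squared with two degrees of freedom.

(c) If $p=0$, then $\tau_0\le C\sqrt r/s+\tau_1$, by integrating the tail bound for $\sigma_{\min}$.

(d) If $s\sqrt r\ge1$, then $\tau_k\le\tau_0\le j/s^2+r/(j-1)\le4\sqrt r/s$. This uses (a) with $j=\lceil s\sqrt r\rceil+1$ deleted columns, where $\tau_j=0$ if $j\ge r$.

**Step 4: Choice of $s$.** There are three cases.

- If $p\ge2$ and $r\delta\le p$, let $s\to0$. By (a) and (6), $D\le Cr\delta\log(eR/p)$. This suffices because $\delta+q\le3p/R$.
- If $r\delta\ge\max(p,1)$, take $s=\delta\sqrt r$. Use (d) for $k\le r\delta+1$ and (a) for larger $k$. Then $D\le Cr\delta\log(e/\delta)$, which suffices because $q\le\delta$.
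- If $p\le1$ and $r\delta\le1$, take $s=\sqrt\delta$. By (a), (b) and (c), $D\le Cr\delta\log(e/\delta)+C\,\mathbf 1_{\{p=0\}}\sqrt{r\delta}$. □

**Proof of Theorem 5.3.**

**Part (i).** It suffices to prove the bound for each fixed seed. Let $\rho$ be the average risk for that seed, and put $\delta=d/n$. Let $\bar B(W),\bar A(W)$ be the mean outputs, and put $\bar W=\bar B\bar A$.

The average variance of $(B,A)$ is at most $\rho/2$. Since
$$\|\bar W-W\|\le\|BA-W\|+K\|B-\bar B\|+K\|A-\bar A\|,$$
we obtain
$$\mathbb E\|\bar W-W\|^2\le C_K\rho. \tag{7}$$

Generate $W=UV^\top$ from $Z$ as in Lemma 3.4. The map $(U,V)\mapsto UV^\top$ is $\sqrt2$-Lipschitz, and $d-r-1\ge d/2$. Applying Lemmas 3.3 and 3.4 entry by entry gives
$$\delta\,\mathbb E\big[\|\nabla_Z\bar B\|^2+\|\nabla_Z\bar A\|^2\big]\le2\rho,\qquad\mathbb E\|\nabla_ZU\|^2\le2r. \tag{8}$$
The uniform target has mean zero and total variance $r$. The Poincaré inequality, (7) and (8) give
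$$r\le2\,\mathbb E\|\nabla_Z\bar W\|^2+2\,\mathbb E\|\bar W-W\|^2\le C_K\,\rho/\delta. \tag{9}$$

Now set $M(Z)=\operatorname{clip}(K\bar B^\top U)$. Replacing $Z$ by $ZD$, for a diagonal sign matrix $D$, replaces $(U,V)$ by $(UD,VD)$ and fixes $W$. Hence $M$ is sign-equivariant. By (8) and (9),
$$\delta\,\mathbb E\|\nabla M\|^2\le C_K(\rho+r\delta)\le C_K\rho .$$
Each singular value of $U^\top\bar WV$ is at most $K$ times the corresponding singular value of $\bar B^\top U$. Since $U^\top WV=I$, Mirsky's inequality gives
$$\operatorname{dist}\big(M,V_r(\mathbb R^R)\big)^2=\sum_j\big(1-K\sigma_j(\bar B^\top U)\big)_+^2\le\|U^\top\bar WV-I\|^2\le\|\bar W-W\|^2 .$$
By (7), the left side of Theorem 4.1 is at most $C_K\rho$. This proves part (i).

**Part (ii).** Let $\tilde W=\frac1n\sum_ky_kx_k^\top$, where $(x_k,y_k)$ are the examples. Let $\hat W$ be a nearest point of $X_r$, obtained by setting the top $r$ singular values to one and the rest to zero.

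The matrix $\tilde W$ is a block of the sample covariance of a Gaussian vector in $\mathbb R^{2d}$ with bounded covariance. Hence $\mathbb E\|\tilde W-W\|_{\rm op}^2\le Cd/n$ for $n\ge d$ (Vershynin, 2018, §4.7). Optimality of $\hat W$ gives
$$\|\hat W-W\|^2\le2\langle\hat W-W,\tilde W-W\rangle\le2\sqrt{2r}\,\|\hat W-W\|\,\|\tilde W-W\|_{\rm op}.$$
Thus $\mathbb E\|\hat W-W\|^2\le Crd/n$.

Output $(B_\Theta(\hat W),A_\Theta(\hat W))$. By Proposition 5.2 and the concavity of $\varphi$, its mean squared distance from $(B_\Theta(W),A_\Theta(W))$ is at most $Cr\varphi(d/n)$. Applying this to both runs bounds the risk. □

**Proof of Corollary 5.4.** Projecting $\hat B$ and $\hat A$ onto the operator-norm ball of radius $K$ does not increase their errors. The resulting learner has risk at most $C_K$ times its estimation error, so Theorem 5.3(i) applies. For the upper bound, average the last estimate in the previous proof over $W$, and fix a value of $\Theta$ that does at least as well as the average. □

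**Proof of Theorem 5.5.**

**Part (i).** Fix a seed for which the probability is at least $3/4$. For an $r\times r$ matrix $H$, put
$$\psi(H)=\operatorname{sgn}(\det H)\,\min\big(1,2K\sigma_{\min}(H)\big).$$
This is a truncated multiple of the signed distance to the singular matrices, so it is $2K$-Lipschitz. Let $\mu(U,V)=\mathbb E_W\,\psi(B^\top U)$, where $W=UV^\top$.

If the runs are linearly connected, then $\sigma_{\min}(U^\top B_tA_tV)\ge1/2$ for all $t$. Hence $\sigma_{\min}(B_t^\top U)\ge1/(2K)$ for all $t$, and $\psi(B^\top U)\,\psi(B'^\top U)=1$. Independence of the runs gives $\mathbb E\mu^2\ge\frac34-\frac14=\frac12$.

The function $\mu$ depends on $(U,V)$ through the data law and through the explicit factor $U$. Lemma 3.3 bounds the first dependence, and the second is $2K^2$-Lipschitz. Thus
$$\|\nabla\mu\|\le\sqrt{2n(1-\mu^2)}+2K^2 .$$
As a function of $Z$, $\mu$ is odd in all $r$ columns. By (G1) and Lemma 3.4,
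$$\sqrt{r(d-r-1)/2}\le\big(\mathbb E\|\nabla_{U,V}\mu\|^2\big)^{1/2}\le\sqrt n+2K^2 .$$

**Part (ii).** Use the learner of Theorem 5.3(ii). We have
$$B_tA_t=(1-t)BA+tB'A'-t(1-t)(B-B')(A-A').$$
It therefore suffices that both product errors and both weight differences have operator norm at most $1/4$.

For $R=r$ and $n\ge Crd\log(er)$, the risk is below any prescribed constant once $C$ is large. Markov's inequality finishes this case.

Let $R=2r$. Weyl's inequality gives $\|\hat W-W\|_{\rm op}\le2\|\tilde W-W\|_{\rm op}$. So with probability $0.9$, both estimates are within $\eta=C\sqrt{d/n}$ of $W$ in operator norm. Their principal frames then satisfy $\|U-U'\|_{\rm op}\le C\eta$.

Condition on these frames. With probability $0.9$ over $\Theta$, the matrices $H=\Theta U$ and $H'=\Theta U'$ have all singular values in $[c\sqrt r,C\sqrt r]$, and $\|H-H'\|_{\rm op}\le C\eta\sqrt r$. These are standard Gaussian bounds (Vershynin, 2018, §7.3). For matrices $P,P'\succeq aI$, one has $\|P^{-1/2}-P'^{-1/2}\|_{\rm op}\le\frac12a^{-3/2}\|P-P'\|_{\rm op}$ (Bhatia, 1997, Chapter X). Hence $\|\operatorname{pol}H-\operatorname{pol}H'\|_{\rm op}\le C\eta$. The inequalities (5) also hold in operator norm, so $n\ge Cd$ suffices. □

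### A.4 Attention

**Proof of Theorem 6.2.**

**Part (i).** Independent uniform $W,W'\in X_r$ satisfy $\mathbb E\langle W,W'\rangle^2=r^2/d^2$. Chebyshev's inequality gives $\Pr(\|W-W'\|<\sqrt r)\le4/d^2$. Since $h\le d/2$, with probability at least $1/2$ the products $W_i^{VO}$ are pairwise at least $\sqrt r$ apart. Condition on such values.

For each $i$, define a LoRA learner for $W_i^{QK}$ as follows. Run the MHA learner, select the output head whose value-output product is nearest to $W_i^{VO}$, and return its query-key factors. Given the other query-key products, this learner has information at most $n$. By Theorem 5.3(i), the expected losses of these $h$ learners sum to at least $c_K\,hr\,\varphi(d/n)$.

It remains to compare this sum with the MHA loss $\ell$. Fix labellings that attain $\ell$. Call an output head *bad* if its value-output product is at least $\sqrt r/2$ from that of its label. The two runs together have at most $4\ell/r$ bad heads.

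Suppose that in some run the head selected for $i$ is not the head labelled $i$. Then either the latter is bad, or the selected head is at distance less than $\sqrt r/2$ from $W_i^{VO}$. In the second case the selected head is bad, and it can play this role for only one $i$. So at most $8\ell/r$ indices are selected wrongly in some run.

Each such index has LoRA loss at most $C_Kr$, since $R\le3r$. The losses of the other indices sum to at most $\ell$. The total is at most $C_K\ell$, which proves part (i).

**Part (ii).** Label the heads of each run by an optimal matching with the target. Apply Proposition 5.2 to each of the $2h$ estimated products and its target. The triangle inequality and Jensen's inequality for the concave function $\varphi$ give the stated bound. □
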